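\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\E}{\mathbb{E}}

\title{Proximal Identification of Interventional Effects\\ with a Donated Mediator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a study of two conflicting preterm birth trials, \citet{xu2026} showed that an outcome bridge function identifies randomized interventional effects when the mediator is unmeasured and an observed confounder is affected by treatment. We give a shorter proof by coupling. Each participant is paired with an independent donor, who supplies both the mediator value and its proxy. The difference between the two sides of the identification formula is then the mean of a residual. This residual has the same regression on the donated mediator as the observed bridge residual has on the participant's own mediator, and completeness makes that regression zero. The proof uses no latent mediation formula and no density ratio. It needs no additional assumption for the binary mediator of the original study, or for any finite-valued mediator. It also covers general mediators under the regularity conditions implicit in the original proof, and an example shows that the square-integrability condition among them cannot be omitted.
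\end{abstract}

\section{Introduction}
\label{s:intro}

Two randomized trials of 17-alpha-hydroxyprogesterone caproate reached different conclusions about recurrent preterm birth. \citet{meis2003} found a large protective effect, which the PROLONG trial did not reproduce \citep{blackwell2020}. \citet{xu2026} asked whether unblinding could account for the discrepancy. Since neither trial recorded unblinding, they treated it as a hidden mediator and used injection site reactions and prescribed medications as its proxies.

Their most general identification result, Theorem 3 of their paper, concerns randomized interventional effects \citep{vanderweele2014}. It allows an observed, treatment-induced confounder of the mediator and the outcome, and it expresses the interventional mean as a triple integral of a bridge function. Their proof first derives a mediation formula in the hidden mediator through a chain of five integral identities. It then introduces a second latent regression, equates it with the outcome regression by completeness, carries this equality between treatment arms by a density ratio, and substitutes it into the mediation formula. The closest related results also start from a latent mediation formula. \citet{ghassami2025} treat a hidden mediator without intermediate confounding, and \citet{zhang2026} treat a measured mediator with a hidden intermediate confounder.

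In this paper, we compare the two sides of the theorem directly. The random mediator value in the estimand can be taken from a second person with the same covariates. If that person also supplies the proxy, the triple integral is the mean of the bridge function evaluated at the donor's proxy and the recipient's confounder. A single regression function then describes both the bridge equation and the error of the identification formula.

Several ingredients come from earlier work. The use of completeness to pass from an observed to a latent bridge equation goes back to \citet{miao2018}, and we use it in the residual form found in \citet{kallus2021}. Viewing a random draw as another person's mediator is implicit in the definition of interventional effects. With a measured mediator, \citet{liu2024} use a conditionally independent copy of the intermediate confounder to turn integrals into regressions for estimation. Our contribution is to draw the hidden mediator and its proxy together and to base the identification proof on this coupling.

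\section{Methods}
\label{s:methods}

\subsection{Notation and Estimands}

We follow the notation of \citet{xu2026} and work within one trial. Let $A\in\{0,1\}$ be the treatment, $X$ the baseline covariates, $L$ the observed intermediate confounder, $M$ the unmeasured mediator, $Z$ and $W$ its proxies, and $Y$ a real-valued outcome. All variables take values in standard Borel spaces. Write $M(a)$ and $Y(a,m)$ for the potential mediator and outcome.

Given $X$, let $G_{a\mid X}$ have the conditional distribution of $M(a)$ and be independent of the participant's potential outcomes. The estimand is
\[
\mathcal J(a',a)=\E\{Y(a',G_{a\mid X})\},\qquad a',a\in\{0,1\}.
\]
The interventional direct effect is $\mathcal J(1,0)-\mathcal J(0,0)$, and the indirect effect is $\mathcal J(1,1)-\mathcal J(1,0)$. Throughout, $Y$ and $Y(a',G_{a\mid X})$ have finite means.

\subsection{Identification Assumptions}
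\label{s:assumptions}

\begin{assumption}
\label{as:causal}
For all $a,a'\in\{0,1\}$ and all $m$:
\begin{enumerate}[(i)]
\item Consistency: $M=M(a)$ on $\{A=a\}$, and $Y=Y(a,m)$ on $\{A=a,M=m\}$.
\item Exchangeability: $\{Y(a,m),M(a)\}\indep A\mid X$ and $Y(a,m)\indep M\mid A=a,L,X$.
\item Positivity: $0<\Pr(A=1\mid X)<1$ almost surely. For almost every $(l,x)$ in arm $a'$, the law of $M$ given $(A=a,X=x)$ is absolutely continuous with respect to its law given $(A=a',L=l,X=x)$.
\end{enumerate}
\end{assumption}

\begin{assumption}
\label{as:proxy}
For each $a\in\{0,1\}$:
\begin{enumerate}[(i)]
\item Proxies: $Y\indep Z\mid A,L,M,X$ and $W\indep(A,L,Z)\mid M,X$.
\item Completeness: in each stratum $(A=a,L=l,X=x)$, a square-integrable $g(M)$ whose conditional mean given $Z$ is zero vanishes almost surely.
\item Bridge: an integrable function $h_a(W,L,X)$ satisfies
\[
\E\{Y-h_a(W,L,X)\mid Z,A=a,L,X\}=0.
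\]
\end{enumerate}
\end{assumption}

Assumption \ref{as:proxy} is Assumption 9 of \citet{xu2026}. Assumption \ref{as:causal} follows from their Assumption 8, which requires a strictly positive mediator density in every stratum.

Nothing further is needed when $M$ is binary, as in their study, or takes finitely many values. Because their proof is written in notation that allows a general mediator, we also record the conditions it uses implicitly in that case. For fixed $(a',l,x)$, define the residual regression
\begin{equation}
\label{eq:r}
r(m)=\E\{Y-h_{a'}(W,l,x)\mid M=m,A=a',L=l,X=x\}.
\end{equation}

\begin{assumption}
\label{as:moment}
For all $a,a'\in\{0,1\}$ and almost every $(l,x)$ in arm $a'$:
\begin{enumerate}[(i)]
\item $h_{a'}(W,l,x)$ is integrable given $(A=a,X=x)$.
\item $r(M)$ is square-integrable given $(A=a',L=l,X=x)$.
\end{enumerate}
\end{assumption}

Part (i) says that the innermost integral in the theorem exists. Part (ii) says that completeness applies to $r$, which is the function to which the original proof applies it. Both parts are automatic for a finite-valued mediator. Indeed, $r$ then takes finitely many values. Also, by Assumption \ref{as:proxy}(i), the absolute mean in (i) is a finite average of the quantities $\E\{|h_{a'}(W,l,x)|\mid M=m,A=a',L=l,X=x\}$. Each of these is finite, since $h_{a'}$ is integrable and every $m$ that occurs has positive probability in the stratum.

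For an uncountable mediator space, we read Assumption \ref{as:causal} as the original proof does. The potential outcomes are jointly measurable, and the statements indexed by $m$ hold simultaneously for fixed regular conditional distributions. See \citet{gill2001} on the need for such conventions with continuous interventions.

\section{Results}
\label{s:results}

\begin{theorem}[Identification of the interventional mean; Theorem 3 of Xu et al.]
\label{thm:main}
Suppose that Assumptions \ref{as:causal} and \ref{as:proxy} hold, together with Assumption \ref{as:moment} if $M$ takes infinitely many values. Then
\begin{equation}
\label{eq:main}
\mathcal J(a',a)=\iiint h_{a'}(w,l,x)\,dF_{W\mid A,X}(w\mid a,x)\,dF_{L\mid A,X}(l\mid a',x)\,dF_X(x),
\end{equation}
where the integrals are taken in the order written.
\end{theorem}

\begin{proof}
Draw $X$ from $F_X$. Given $X$, independently draw a \emph{recipient} from arm $a'$ and a \emph{donor} from arm $a$, and mark the donor's variables with a star. By consistency and exchangeability of treatment, $Y(a',M^*)$ and $Y(a',G_{a\mid X})$ have the same law given $X$. By construction, the right side of \eqref{eq:main} is the mean of $\E\{h_{a'}(W^*,L,X)\mid L,X\}$. It therefore suffices to show that $Y(a',M^*)-h_{a'}(W^*,L,X)$ has mean zero given $(L,X)$.

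Condition from now on on $(L,X)=(l,x)$, and write $h(w)=h_{a'}(w,l,x)$. With $r$ as in \eqref{eq:r},
\begin{equation}
\label{eq:pair}
\E\{Y-h(W)\mid M,Z\}=r(M),
\qquad
\E\{Y(a',M^*)-h(W^*)\mid M^*\}=r(M^*).
\end{equation}
The first identity holds because $Y$ and $W$ are each independent of $Z$ given $M$. For the second, condition on $M^*=m$. Since the donor is independent of the recipient, $Y(a',M^*)$ has the law of $Y(a',m)$, which is that of $Y$ given $M=m$ by Assumption \ref{as:causal}(i)--(ii). Likewise, $W^*$ has the law of $W$ given $M=m$, because $W\indep(A,L)\mid M,X$.

The first identity and the bridge equation give $\E\{r(M)\mid Z\}=0$. Hence, almost surely, $r(M)=0$ by completeness and $r(M^*)=0$ by positivity. The second identity now gives the result.
\end{proof}

\paragraph{Remarks.}
The second identity in \eqref{eq:pair} compares the outcomes and the proxies separately. It does not require their joint laws to agree, so $W$ may affect $Y$. If completeness is assumed for all integrable functions, the same proof applies without Assumption \ref{as:moment}(ii).

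\paragraph{Effects without intermediate confounding.}
Taking $L$ constant gives Theorem 2 of \citet{xu2026}. Its positivity condition, $0<\Pr(A=1\mid M,X)<1$, implies Assumption \ref{as:causal}(iii) by Bayes' rule. Since the proof works conditionally on $X$, it also gives
\begin{equation}
\label{eq:conditional}
\E\{Y(a',G_{a\mid X})\mid X\}=\E\{h_{a'}(W,X)\mid A=a,X\}
\end{equation}
in this case. Under the cross-world condition $Y(a',m)\indep M(a)\mid X$, the variables $Y(a',M(a))$ and $Y(a',G_{a\mid X})$ have the same law given $X$. Averaging \eqref{eq:conditional} over $F_X$ then yields the natural effect formula of \citet{ghassami2025}. Averaging it over the covariate law of a second trial, assumed absolutely continuous with respect to $F_X$, yields the standardized formula in Theorem 4 of \citet{xu2026}.

\section{Discussion}
\label{s:discussion}

The coupling places both sides of \eqref{eq:main} on one probability space. The second identity in \eqref{eq:pair} then replaces the derivation of the latent mediation formula, the construction of a second latent regression, and the final substitution. Positivity enters only through the fact that a null set for the recipient's mediator is a null set for the donor's. The coupling also explains the product measure in \eqref{eq:main}: the proxy and the confounder are integrated independently, under different arms, because they belong to different people.

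The simplification has limits. The original proof is already elementary, and we retain its single application of completeness. Appendix \ref{app:failure} shows that the conclusion can fail when completeness does not apply to $r$. The proof also does nothing to make the proxy restrictions more plausible in the two trials. In particular, the donor's proxy can stand in for the recipient's because its law given $(M,X)$ depends on neither $A$ nor $L$. That step would fail if early pregnancy complications affected prescribing directly.

\appendix

\section{Appendix A}

\subsection{Failure of the bridge formula without square-integrability}
\label{app:failure}

This appendix is not used in the proof of Theorem \ref{thm:main}. It shows that Assumption \ref{as:moment}(ii) cannot be omitted when $M$ takes infinitely many values, even if the outcome is binary and the bridge is unique. The example does not affect the binary mediator of \citet{xu2026}. It rests on the classical fact that completeness depends on the class of functions considered \citep{lehmann1950,andrews2017}.

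Let $X$ and $L$ be constant. Take independent variables $A\sim\mathrm{Bernoulli}(1/2)$, $B\sim\mathrm{Bernoulli}(1/3)$, and $Z$ with $\Pr(Z=z)=(2/3)3^{-z}$ for $z=0,1,\ldots$. Set
\[
M(a)=Z+aB,\qquad Y(a,m)=a\,I(m=0),\qquad W=\max(M,1),
\]
with $M=M(A)$ and $Y=Y(A,M)$. Assumption \ref{as:causal} holds because $Y(a,m)$ is nonrandom, $M(a)$ is independent of $A$, and every $m\ge0$ has positive probability in both arms. The proxy restrictions hold because $Y$ is a function of $(A,M)$ and $W$ is a function of $M$.

Completeness is immediate in arm $0$, where $M=Z$. In arm $1$,
\[
\E\{g(M)\mid Z=z,A=1\}=\tfrac23\,g(z)+\tfrac13\,g(z+1),
\]
which vanishes for every $z$ only if $g(m)=(-2)^m g(0)$. Since $M\ge Z$ and $\E(4^Z)=\infty$, such a function is square-integrable only if it is zero.

The bridge in arm $0$ is $h_0=0$. In arm $1$, the bridge equation reads $h_1(1)=2/3$ at $z=0$ and $2h_1(z)+h_1(z+1)=0$ at $z\ge1$. Its unique solution is
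\[
h_1(w)=\tfrac23(-2)^{w-1},\qquad w\ge1.
\]
This function is integrable in both arms, because $|h_1(W)|\le 2^Z$ and $\E(2^Z)=2$. Thus Assumptions \ref{as:causal}, \ref{as:proxy}, and \ref{as:moment}(i) all hold. Nevertheless, $\mathcal J(1,0)=\Pr(Z=0)=2/3$, whereas the right side of \eqref{eq:main} equals
\[
\E\{h_1(W)\mid A=0\}=\frac49+\frac4{27}\sum_{k\ge0}\Bigl(-\frac23\Bigr)^k=\frac8{15}.
\]
Here $r(m)=(-2)^m/3$, which is integrable but not square-integrable.

\end{document}
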